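# The Exact Minimax Risk of Collective Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In collective matrix completion, several partially observed matrices of different data types share their rows and are estimated together. The minimax risk of this problem has been known only up to unspecified factors, which hide the gain from pooling when there are boundedly many sources. We determine its exact asymptotic value for incoherent matrices of bounded rank. In Kullback–Leibler loss it is one half of the number of free parameters, whatever the exponential families and the sampling rates of the sources. There is no condition on the singular values. In particular, the result covers components near the spectral detection threshold, where maximum likelihood exceeds this value. A polynomial-time estimator attains it without knowing the ranks or the individual sampling probabilities. The upper bound extends to smooth convex losses with no model for the observations.

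## 1 Introduction

In noisy matrix completion one estimates a low-rank matrix from a random subset of noisy entries. The order of the minimax risk is well understood for additive noise (Koltchinskii et al., 2011; Klopp, 2015) and, up to a logarithm, for exponential families (Lafond, 2015). Alaya and Klopp (2019) removed that logarithm. They worked in the collective setting (Singh and Gordon, 2008; Gunasekar et al., 2015), where binary, count and continuous sources describe the same users.

**Motivations.** The purpose of collective completion is to do better than completing each source alone. With a few sources of comparable size, however, the two approaches have the same rate. The constants in the known bounds can also be exponential in the size of the entries. So rates cannot tell us how much pooling gains, or what heterogeneity costs. For this we need the risk itself.

Parametric theory suggests half a unit of Kullback–Leibler risk per parameter. But low-rank models are singular, and that theory fails when a singular value is comparable to the operator norm of the noise. Consider a fully observed square matrix in white Gaussian noise. The worst-case risk of rank-constrained maximum likelihood is $5/2$ times the parametric value, and that of the best-tuned nuclear norm penalty is $3$ times this value (Gavish and Donoho, 2014). In that rotation-invariant model, optimal singular value shrinkage removes the excess. In collective completion there is no such invariance: the information in an entry depends on its source, its sampling probability and its unknown value.

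**Main contributions and related literature.** Let source $v$ have size $d\times d_v$ and rank $r_v$, and let the concatenated matrix have rank $r$. We prove that the minimax Kullback–Leibler risk is

$$\frac{1+o(1)}2\Big(rd+\sum_v r_vd_v\Big),$$

and that it is attained in polynomial time. Pooling therefore saves $\frac d2(\sum_v r_v-r)$ to first order.

To our knowledge, sharp risk formulas were previously available in three situations.

- *Strong signals.* For one matrix with Gaussian noise and uniform sampling, Chen et al. (2019) obtain the parametric constant when all nonzero singular values are far above the noise. See also Xia and Yuan (2021).
- *Singular value shrinkage.* Shabalin and Nobel (2013) and Gavish and Donoho (2017) find the optimal shrinker for fixed spikes. Nadakuditi (2014) and Dobriban et al. (2020) allow missing data in linear models. Donoho and Gavish (2014) give the parameter count as a lower bound for Gaussian denoising.
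- *Known priors.* Lesieur et al. (2015), Behne and Reeves (2022) and Guionnet et al. (2022) study Bayes risks with general or inhomogeneous noise. Pak et al. (2023) study the corresponding message passing algorithms.

None of these gives an upper bound that is uniform over signals and heterogeneous noise. Our proof has two main ingredients. The first is an inequality, Lemma A.2(c), which bounds the error at a message passing fixed point by the number of parameters, for every information profile. The second reaches this error without a prior, an initialization or an eigengap. We show that the fixed point lies close to a computable subspace of small relative dimension, in which a small fraction of the data suffices to fit it.

We use several known tools. Our spectral operator is a matrix-valued relative of the Bethe Hessian (Saade et al., 2015). We analyse it with self-avoiding paths, as in Massoulié (2014) and Hopkins and Steurer (2017); the latter also use held-out data for rounding. We group rows and columns by weak regularity (Frieze and Kannan, 1999).

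**Organization of the paper.** Section 2 gives the model. Section 3 treats exponential families and Section 4 general losses. The proofs are in the appendices.

### 1.1 Preliminaries

**Notation.** We write $\|A\|$, $\|A\|_F$, $\|A\|_*$ and $\|A\|_\infty$ for the operator, Frobenius, nuclear and entrywise norms, and $\circ$ for the entrywise product. The max-norm $\|A\|_{\max}$ is the least value of $\max_i|u_i|\max_j|v_j|$ over factorizations $A_{ij}=\langle u_i,v_j\rangle$. We put $\|A\|_\square=\max x^\top Ay$, the maximum being over sign vectors. For $\Sigma\succeq0$, $\Sigma^+$ is the pseudo-inverse and $\Sigma^{+/2}$ its square root.

## 2 Collective matrix completion

The parameter is $M=(M^1,\dots,M^V)$, with $M^v\in\mathbb R^{d\times d_v}$. Put $D=\sum_vd_v$ and $N=d+D$, and let $v(j)$ be the source of column $j$. The variables $X_{ij}$ and $B_{ij}\sim\mathrm{Bernoulli}(\pi_{ij})$ are all independent. We observe $B$, and $X_{ij}$ whenever $B_{ij}=1$.

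The numbers $V$, $\gamma>0$ and $\kappa,\mu\ge1$ are fixed, and $N\to\infty$.

**Assumption 1.** We have $d,d_v\ge N/\kappa$. There are known numbers $p_v\ge(\log N)^3/(\kappa N)$ such that $p_v\le\pi_{ij}\le\kappa p_v$ on source $v$.

The $\pi_{ij}$ are otherwise arbitrary and unknown, and the $p_v$ may have different orders of magnitude.

**Assumption 2.** We have $\|M\|_\infty\le\gamma$. For each $v$, the orthogonal projectors on the column space and on the row space of $M^v$ have diagonal entries at most $\mu/N$.

This is the usual incoherence condition, and it implies $\operatorname{rank}M^v\le\mu$. Up to a bounded term, the number of free parameters is

$$\mathrm{df}(M)=d\operatorname{rank}M+\sum_vd_v\operatorname{rank}M^v .$$

## 3 Exponential family noise

**Assumption 3.** On source $v$, $X_{ij}$ has density $\exp(xM_{ij}-G^v(M_{ij}))$ with respect to a fixed measure that is not a point mass. The function $G^v$ is finite on a neighbourhood of $[-\gamma,\gamma]$.

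The loss of an estimate $A$ is the Kullback–Leibler divergence between the laws of the observations under $M$ and under $A$:

$$\mathcal R(A)=\sum_{ij}\pi_{ij}\,\mathbb E\big[\ell_{ij}(A_{ij})-\ell_{ij}(M_{ij})\big],\qquad \ell_{ij}(z)=G^{v(j)}(z)-X_{ij}z. \tag{1}$$

Here $A$ is held fixed in the expectation.

### 3.1 Estimation procedure

Continue each $\ell_{ij}$ outside $[-\gamma,\gamma]$ with constant second derivative. Put

$$n_j=Np_{v(j)},\quad n=\min_jn_j,\quad k=\lceil5\mu V\rceil,\quad m=\lceil\log\log\log N\rceil,\quad \mathbb G=[-m,m]\cap m^{-1}\mathbb Z .$$

The tuning constants are $\varepsilon\le1/(8\mu)$, $\lambda$, $\tau$ and $\eta<1$. Assign each observation independently to one of five folds. Fold 4 has probability $\varepsilon_4=1-4\varepsilon$, and each other fold $g$ has probability $\varepsilon_g=\varepsilon$. Let $B^g$ be the mask of fold $g$.

We call the $N$ rows and columns *vertices*. An *array* assigns a number, vector or matrix to each vertex. A $d\times D$ matrix $A$ acts on arrays through its symmetric dilation, by $(Az)_i=\sum_jA_{ij}z_j$. Products of arrays are taken vertex by vertex. The symbol $\sum_{ij}$ runs over the $d\times D$ entries.

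**Step 1: pilot.** Treat each source separately.

- Let $M_0$ minimize $\sum B^1_{ij}\ell_{ij}(A_{ij})+\lambda\sqrt{Np_v}\|A\|_*$ subject to $\|A\|_{\max}\le\mu\gamma$.
- Minimize $\operatorname{tr}(M_0(I-\Pi)M_0^\top)$ over $0\preceq\Pi\preceq I$ with $\Pi_{jj}\le\mu/N$. Let $P_2$ be the spectral projector of the solution on $[1/2,1]$. Define $P_1$ in the same way from $M_0^\top$.
- Let $M_r$ and $M_c$ minimize $\sum B^2_{ij}\ell_{ij}(A_{ij})$ subject to $A=AP_2$ and $A=P_1A$ respectively. Put $\widetilde M^v=M_r+M_c(I-P_2)$.

For $g=3,4,5$ define

$$Y^g_{ij}=-B^g_{ij}\ell_{ij}'(\widetilde M_{ij})/\sqrt{n_j},\qquad H^g_{ij}=B^g_{ij}\ell_{ij}''(\widetilde M_{ij})/n_j .$$

**Step 2: classes.** For a row $i$, let $u_i\in\mathbb R^k$ be $\sqrt N$ times the $i$th row of an orthonormal basis of the column space of $\widetilde M$, padded with zeros. For a column of source $v$, use the row space of $\widetilde M^v$ instead. Partition the rows, and separately the columns of each source, according to the point of $\mathbb G^k$ nearest to $u_i$.

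Refine this partition $m$ times, as follows. Let $\overline{H^3}$ be the average of $H^3$ over the current blocks. The algorithm of Alon and Naor (2006) finds, in polynomial time, sign vectors that attain a fixed positive fraction of $\|H^3-\overline{H^3}\|_\square$. Split each class according to these signs.

A bar now denotes averaging over the final classes, or over their blocks. Put $\mathcal Cx=x-\bar x$.

**Step 3: subspaces.** Let $E$ be any array of $k\times k$ matrices that is constant on classes and has entries in $\mathbb G$. Define an operator on $(\mathbb R^k)^N$ by

$$(\mathcal H_Ex)_i=x_i-E_i\sum_jY^4_{ij}x_j+E_i\Big(\sum_j(Y^4_{ij})^2E_j\Big)x_i .$$

Let $P_E$ project on the right singular vectors of $\mathcal C\mathcal H_E$ that have the $\lfloor\eta N\rfloor$ smallest singular values.

**Step 4: fit.** Call an $Nk\times Nk$ matrix $\Gamma\succeq0$ *feasible* if its diagonal entries are at most $m$, if $\operatorname{tr}\Gamma\le\tau N$, and if $\operatorname{tr}((I-P_E)\Gamma)\le\eta^2N$ for some $E$. Let $A(\Gamma)_{ij}$ be the trace of its $(i,j)$ block. Let $\widehat A$ minimize

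$$J(A)=\sum_{ij}\big(H^5_{ij}A_{ij}^2-2Y^5_{ij}A_{ij}\big)$$

over $A=A(\Gamma)$ with $\Gamma$ feasible. The estimate $\widehat M_{ij}$ is $\widetilde M_{ij}+\widehat A_{ij}/\sqrt{n_j}$, clipped to $[-\gamma,\gamma]$.

For large $N$ there are at most $5^m$ classes, and hence at most $N$ arrays $E$. The procedure thus consists of polynomially many convex programs and singular value decompositions of polynomial size.

**Theorem 1.** *The tuning constants can be chosen, varying slowly with $N$, so that uniformly under Assumptions 1–3,*

$$\mathbb E\,\mathcal R(\widehat M)\le\tfrac12\mathrm{df}(M)+o(N).$$

Fix integers with $1\le r_v\le r\le\sum_vr_v$. Let $\mathcal M$ be the set of matrices that satisfy Assumption 2 and have $\operatorname{rank}M\le r$ and $\operatorname{rank}M^v\le r_v$.

**Theorem 2.** *Let Assumptions 1 and 3 hold, and let $\mu\ge2\kappa r$. Whether or not $\pi$ is known,*

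$$\inf_{\widehat M}\sup_{M\in\mathcal M}\mathbb E\,\mathcal R(\widehat M)=\frac12\Big(rd+\sum_vr_vd_v\Big)+o(N).$$

*If each $\widehat M^v$ may use only the data of source $v$, the minimax risk is $\frac12\sum_vr_v(d+d_v)+o(N)$.*

**Remark 1.** For one matrix with Gaussian noise of variance $\sigma^2$ and $\pi_{ij}=p$, the minimax value of $\mathbb E\|\widehat M-M\|_F^2$ is $(1+o(1))\sigma^2r(d+D)/p$. For logistic 1-bit completion, the minimax Kullback–Leibler risk is $(1+o(1))r(d+D)/2$ for every $\gamma$.

**Remark 2.** In this setting, Theorem 2 of Alaya and Klopp (2019) gives a bound $C_\gamma rN\max_vp_v/\min_vp_v$. Neither $C_\gamma$ nor the ratio of sampling rates appears in the true risk. Their theorem, on the other hand, allows growing ranks and needs no incoherence.

**Remark 3.** Some incoherence is necessary for a universal constant. Take standard Gaussian noise, $V=r=1$, $d=D$ and $\pi_{ij}=p\to0$. Let row $i$ equal $\pm\gamma$, with one random sign, on the first $\lceil1/p\rceil$ columns, and zero elsewhere. With probability tending to $1/e$, none of these entries is observed, and the row then costs at least $\gamma^2/2$ on average. The risk is at least $(1-o(1))\gamma^2d/(2e)$, which exceeds $\mathrm{df}/2=d$ when $\gamma^2>2e$.

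## 4 General losses

Now let $\ell_{ij}(z)=\ell^{v(j)}(X_{ij},z)$ for given losses $\ell^v$, with no model for $X_{ij}$. Then (1) is the excess risk. Put $\xi_{ij}=-\ell_{ij}'(M_{ij})$ and $h_{ij}=\mathbb E\ell_{ij}''(M_{ij})$.

**Assumption 4.** On $[-\gamma,\gamma]$, the function $\ell_{ij}''$ is $\kappa$-Lipschitz with values in $[1/\kappa,\kappa]$. Moreover,

$$\mathbb E\xi_{ij}=0,\qquad \mathbb Ee^{|\xi_{ij}|/\kappa}\le2,\qquad \mathbb E\xi_{ij}^2\le h_{ij}.$$

The first equality says that $M$ minimizes the risk. The last inequality fixes the scale of the losses.

**Theorem 3.** *Theorem 1 holds with Assumption 4 in place of Assumption 3.*

Assumption 3 implies Assumption 4 after enlarging $\kappa$. So Theorem 3 contains Theorem 1, and its constant is sharp by Theorem 2.

For example, suppose $\mathbb EX=M$ and the noise on source $v$ is sub-exponential with variances at most $\sigma_v^2$. The losses $(x-z)^2/(2\sigma_v^2)$ give

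$$\mathbb E\sum_{ij}\pi_{ij}\sigma_{v(j)}^{-2}(\widehat M_{ij}-M_{ij})^2\le\mathrm{df}(M)+o(N).$$

Theorem 3 also covers the probit likelihood, for which $\mathbb E\xi_{ij}^2=h_{ij}$ by the information identity.

## 5 Conclusion

To first order, the minimax risk of collective completion depends only on the dimensions and the ranks. Our estimator shows that this value is attainable in polynomial time. It is not meant for practical use, and we give no rate for the $o(N)$ term. Ranks or numbers of sources that grow polynomially with $N$, and very unequal dimensions, remain open.

## Appendix A. Proofs

Constants $C,c>0$ may depend on $V,\gamma,\kappa,\mu,\varepsilon$. They do not depend on $\eta$, or on the numbers $\beta,\delta$ introduced below.

**Basic facts about matrices.** Expanding $A'$ into its singular components gives

$$\|A\circ A'\|_*\le\|A\|_{\max}\|A'\|_*. \tag{A.1}$$

For feasible $\Gamma$ we have $\|A(\Gamma)\|_{\max}\le km$ and $\|A(\Gamma)\|_*\le\tau N$.

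**Proposition A.1** (Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13). *Let $A$ be a symmetric $N\times N$ matrix with independent centred entries on and above the diagonal. If $|A_{ij}|\le\sigma_*$ and $\max_i\sum_j\mathbb EA_{ij}^2\le\sigma^2$, then $\|A\|\le C(\sigma+\sigma_*\sqrt{\log N})$ with probability at least $1-N^{-3}$.*

We apply this to matrices containing $\xi_{ij}$ after truncating at $C\log N$ and recentring. The resulting term $(\log N)^{3/2}$ is $O(\sqrt n)$ by Assumption 1.

### A.1 Proof of Theorems 1 and 3

Define

$$\Delta_{ij}=\sqrt{n_j}(M-\widetilde M)_{ij},\qquad W_{ij}=\frac{\pi_{ij}h_{ij}}{n_j}\le\frac CN,\qquad a_{ij}=\frac{B^3_{ij}+B^4_{ij}+B^5_{ij}}{n_j},$$

$$Z^g_{ij}=\frac{B^g_{ij}\xi_{ij}}{\sqrt{n_j}},\qquad H^{g*}_{ij}=\frac{B^g_{ij}\ell''_{ij}(M_{ij})}{n_j},\qquad s^g_{ij}=\frac{B^g_{ij}h_{ij}}{n_j}.$$

For a vertex $i$, let $\rho_i^2=N^{-1}\sum_j\Delta_{ij}^2$. Take $\lambda$, $C_1$ and $\Omega_0$ from Lemma B.1, and set $\tau=2\sqrt kC_1+1$.

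*Step 1: conditioning.* We always have $\mathcal R(\widehat M)\le C\min\{N^2,\,N+\|\Delta\|_F^2/N\}$. By Lemma B.1, the second moment of $\mathcal R(\widehat M)/N$ is therefore at most $C$.

Let $\mathcal G$ be generated by all the masks and by the values in folds 1–3. Let $\Delta^{(l)}$ be $\Delta$ with its $l$ leading singular components removed. Fix $\beta>0$. There is an event in $\mathcal G$, of probability at least $1-\beta-o(1)$, on which the following hold.

1. $\|\Delta\|_F\le C_1N$. For every integer $q\ge1$, the averages over $i$ of $\rho_i^q$ and of $(\sum_ja_{ij}\Delta_{ij}^2)^q$ are at most $C_{q,\beta}$.
2. $\sum_{ij}a_{ij}(\Delta^{(l)}_{ij})^2\le C_\beta\|\Delta^{(l)}\|_F^2/N$ for $0\le l\le k$.
3. The row and column sums of $a$ are at most $C$. The matrices $H^{3*}-\varepsilon_3W$, $s^4-\varepsilon_4W$ and $s^5-\varepsilon_5W$ have norm at most $Cn^{-1/2}$.

Indeed, given folds 1 and 2, the $a_{ij}$ are independent with means at most $C/N$, and $a_{ij}\Delta_{ij}^2\le C$ on $\Omega_0$. Hence $\sum_ja_{ij}\Delta_{ij}^2$ has conditional $q$th moment at most $C_q(1+\rho_i^{2q})$. Items 1 and 2 follow from Lemma B.1 and Markov's inequality, with failure probabilities summable in $q$. Item 3 follows from Chernoff's bound and Proposition A.1.

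Put $\omega=\sqrt{\eta\log(2/\eta)}$. We shall prove that, uniformly on this event,

$$\mathbb E[\mathcal R(\widehat M)\mid\mathcal G]\le\frac{\mathrm{df}(M)}{2(1-4\varepsilon)}+C(\omega+\beta)N+o(N). \tag{A.2}$$

The complement contributes at most $C\sqrt\beta N+o(N)$ to the risk. Letting $N\to\infty$, then $\beta\to0$, $\eta\to0$ and $\varepsilon\to0$, gives the theorem by a diagonal argument.

It suffices to prove (A.2) along a subsequence of an arbitrary sequence of models and realizations satisfying items 1–3. Fix such a sequence. From now on all probabilities are conditional on $\mathcal G$, and $O(\cdot)$ and $o(\cdot)$ may depend on the sequence. By Proposition A.1, with probability $1-o(1)$,

$$\|Z^5\|\le C,\qquad \|H^{g*}-\varepsilon_gW\|\le Cn^{-1/2}\quad(g=4,5). \tag{A.3}$$

Call an array $z$ *moderate* if $N^{-1}\sum_i\mathbb E|z_i|^q=O(1)$ for all $q\ge1$, and *negligible* if all these averages tend to zero. Write $z\simeq z'$ if $z-z'$ is negligible. We use three rules, which follow from Hölder's and Jensen's inequalities.

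- Products of moderate arrays are moderate, and they are negligible if one factor is.
- Both properties are preserved by class averaging, and by matrices whose entries are bounded in absolute value by $C(a_{ij}+1/N)$.
- A moderate array is negligible if $N^{-1}\sum_i|z_i|\to0$ in probability.

*Step 2: reduction to a block model.* By items 1 and 3 and the Lipschitz condition,

$$\sum_{ij}|H^g_{ij}-H^{g*}_{ij}|=O(N/\sqrt n)\qquad(g=3,4,5). \tag{A.4}$$

Hence $\|H^3-\varepsilon W\|_\square=o(N)$. Let $W_t$ be the block average of $W$ after $t$ refinements. Averaging contracts $\|\cdot\|_\square$, and the signs chosen at a refinement are constant on the next classes. It follows that

$$c\|W-W_t\|_\square\le N\|W_{t+1}-W_t\|_F+o(N).$$

The increments $W_{t+1}-W_t$ are orthogonal and $\|W\|_F\le C$. So $\|W-W_t\|_\square=o(N)$ for some $t<m$, and further refinement at most doubles this norm. A matrix $A$ with entries at most $C/N$ in absolute value satisfies $\|A\|^4\le\operatorname{tr}((AA^\top)^2)\le C\|A\|_\square/N$. Thus $w=\varepsilon_4\overline W$ satisfies

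$$\|w-\varepsilon_4W\|=o(1). \tag{A.5}$$

Pass to a subsequence on which each $\sigma_t(\Delta)/N$, $t\le k$, converges. Let $l$ be the number of nonzero limits. Split the singular value decomposition of $\Delta-\Delta^{(l)}$ evenly between rows and columns, and write its entries as $\langle f^0_i,f^0_j\rangle$ with $f_i^0\in\mathbb R^k$. Then $|f_i^0|=O(\rho_i)$, so $f^0$ is moderate. Also $\sum_i|f^0_i|^2\le2\|\Delta\|_*\le(\tau-1)N$.

For rows, $f_i^0$ is a fixed linear function of the $i$th row of $M-\widetilde M$. Let $\Pi_0$ project on the image of the row space of $M$ under this function. Then $\operatorname{rank}\Pi_0\le\operatorname{rank}M$, and each coordinate of $(I-\Pi_0)f^0$ lies in the column space of $\widetilde M$. Thus $(I-\Pi_0)f^0_i=Lu_i$ for some matrix $L$, and $\|L\|\le C$ by orthonormality.

The classes attached to boundary points of $\mathbb G^k$ contain $O(N/m^2)$ vertices. On every other class, $u_i$ varies by $O(1/m)$. So $(I-\Pi_0)(f^0-\overline{f^0})$ is negligible on the rows. The same argument applies to the columns of source $v$, with a projector $\Pi_v$ of rank at most $\operatorname{rank}M^v$.

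Subtract these negligible arrays from $f^0$, and call the result $f$. Put

$$\Sigma=\overline{(f-\bar f)(f-\bar f)^\top},\qquad \Theta_{ij}=\langle f_i,f_j\rangle .$$

Since $f$ is an orthogonal projection of $f^0$, we obtain

$$\sum_i|f_i|^2\le(\tau-1)N,\qquad \sum_i\operatorname{rank}\Sigma_i\le\mathrm{df}(M),\qquad \|\Delta-\Theta\|_F=o(N). \tag{A.6}$$

Let $e_{ij}=|\Delta_{ij}-\Theta_{ij}|+\Theta_{ij}^2/\sqrt n$. Taylor's formula and items 1 and 2 give

$$Y^g=Z^g+H^{g*}\circ\Theta+R^g,\qquad |R^g_{ij}|\le Ca_{ij}e_{ij},\qquad \Big(\sum_ja_{ij}e_{ij}^2\Big)_i\simeq0. \tag{A.7}$$

*Step 3: the fixed point.* Fix $\delta\in(0,1)$. In the next lemma, $E_i$ plays the role of an error covariance for $f_i$, and $S_i$ that of the available information.

**Lemma A.2.** *There is a class-constant array $0\preceq E\preceq\Sigma$ with the following properties. Put*

$$Q=\overline{ff^\top}-E,\quad S=wQ,\quad K=E\Sigma^{+/2},\quad b=f-E\Sigma^+(f-\bar f),\quad \Psi(H)=E(wH)E .$$

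(a) *The array $b$ is moderate, and*

$$\overline{bf^\top}=Q,\qquad \overline{(f-b)(f-b)^\top}=KK^\top\preceq\Sigma,\qquad b-ESf=(I-ES)\bar f+\delta(f-b).$$

(b) $Q=\overline{bb^\top}+\delta KK^\top+\Psi(Q)$, *and* $\Psi(Q)\preceq Q/(1+\delta)$.

(c) $\sum_{ij}w_{ij}\operatorname{tr}(E_iQ_j+Q_iE_j+E_iE_j)\le\mathrm{df}(M)$.

*Proof.* By Brouwer's theorem on the set of class-constant arrays $0\preceq E\preceq\Sigma$, there is a solution of

$$E=\Sigma^{1/2}\big((1+\delta)I+\Sigma^{1/2}S\Sigma^{1/2}\big)^{-1}\Sigma^{1/2}.$$

On the range of $\Sigma_i$, which contains $f_i-\bar f_i$, this gives $I-E_iS_i=(1+\delta)E_i\Sigma_i^+$. Since $\|S_i\|\le C$, part (a) follows. The identity in (b) follows from $\overline{bb^\top}=Q-E+KK^\top$ and $E=(1+\delta)KK^\top+ESE$.

Diagonalize $\Sigma_i^{1/2}S_i\Sigma_i^{1/2}$ on the range of $\Sigma_i$. For an eigenvalue $s$, put $e=1/(1+\delta+s)$. Then $se^2\le(1-e)/(1+\delta)$. Hence $ESE\preceq\Lambda/(1+\delta)$, where $\Lambda=\Sigma-E\preceq Q$. This completes (b).

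Since $\delta>0$, the matrices $\Lambda_i$ and $\Sigma_i$ have the same range. Put $F=E\Lambda^+E$. By Cauchy–Schwarz,

$$\operatorname{tr}(E_iE_j)=\operatorname{tr}\big[(\Lambda_j^{1/2}E_i\Lambda_i^{+/2})(\Lambda_i^{1/2}E_j\Lambda_j^{+/2})\big]\le\tfrac12\operatorname{tr}(F_iQ_j+Q_iF_j).$$

So the sum in (c) is at most $\sum_i\operatorname{tr}((E_i+F_i)S_i)$, where $i$ runs over all vertices. Each of the $\operatorname{rank}\Sigma_i$ eigenvalues contributes

$$s\Big(e+\frac{e^2}{1-e}\Big)=\frac s{s+\delta}\le1 .$$

Now apply (A.6). ∎

*Step 4: an oracle vector.* Write $Y=Y^4$ and $Z=Z^4$. Put $O_i=\sum_j(\mathbb EZ_{ij}^2)E_j$ and $\mathcal H=I-EZ+EO$. For an array $b'$, let $y^{-1}=0$, $y^0=b'$ and

$$y^t_i=\sum_{i=i_0,i_1,\dots,i_t\ \text{distinct}}E_{i_0}Z_{i_0i_1}E_{i_1}\cdots E_{i_{t-1}}Z_{i_{t-1}i_t}\,b'_{i_t}.$$

Define the linear operator $\mathcal Pb'=\sum_{t=0}^Ty^t$. If $b'$ is deterministic and moderate, Lemma B.2(b) gives

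$$\mathcal H\mathcal Pb'\simeq b'-y^{T+1}+EOy^T .$$

By Lemma A.2(b), the series $\sum_t\Psi^t(\overline{bb^\top}+\delta KK^\top)$ is bounded by $Q$, and its $t$th term by $(1+\delta)^{-t}Q$. In view of Lemma B.2(c), we can therefore fix $T$ so that, for large $N$,

$$\mathbb E\|\mathcal H\mathcal Pb'-b'\|^2\le\delta^2N. \tag{A.8}$$

This holds for $b'=b$. It also holds uniformly for $b'=K\varsigma$ with $\varsigma\in\{\pm1\}^{Nk}$, since then $b'b'^\top\preceq kKK^\top$. Put $\mathcal F=\mathcal H\mathcal PK-K$. Averaging over $\varsigma$ gives

$$\mathbb E\|\mathcal F\|_F^2\le\delta^2N,\qquad \mathbb E\|\mathcal PK\|_F^2\le CN/\delta. \tag{A.9}$$

Let $x=\mathcal Pb$. Then $\mathbb Ex=b$, and $\overline{\mathbb Exx^\top}\preceq Q$ up to a negligible array. By (A.6) and Lemma B.2(d), $\|x\|^2\le\tau N$ with probability $1-o(1)$.

Define $\mathcal L(A)=\sum_{ij}W_{ij}(A_{ij}-\Theta_{ij})^2$. Using (A.5), Lemma B.2(d) and Lemma A.2 in turn, we get

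$$\begin{aligned}
\varepsilon_4\,\mathbb E\mathcal L(A(xx^\top))&=\sum_{ij}w_{ij}\,\mathbb E\big(\langle x_i,x_j\rangle-\langle f_i,f_j\rangle\big)^2+o(N)\\
&\le\sum_{ij}w_{ij}\operatorname{tr}\big(Q_iQ_j-2Q_iQ_j+(Q_i+E_i)(Q_j+E_j)\big)+o(N)\\
&\le\mathrm{df}(M)+o(N).
\end{aligned} \tag{A.10}$$

*Step 5: the oracle vector is near a computed subspace.* Round $E$ entrywise to $\mathbb G$. This gives $E'\simeq E$. Since $|Y_{ij}-Z_{ij}|\le Ca_{ij}|\Delta_{ij}|$, the array $n\sum_j(Y_{ij}-Z_{ij})^2$ is moderate. Together with Lemma B.2(a) and Cauchy–Schwarz, this shows that $(\sum_jY_{ij}^2E'_j)_i\simeq O$. It follows that $\mathcal D=\mathcal H_{E'}-\mathcal H$ satisfies

$$\mathbb E\|\mathcal D\|_F^2=o(N),\qquad \mathcal Dx\simeq-E(Y-Z)x. \tag{A.11}$$

By (A.7), (A.3), (A.5) and Lemma B.2(d),

$$(Y-Z)x\simeq\big(H^{4*}(xf^\top)\big)f\simeq\big(w(xf^\top)\big)f\simeq\big(w(bf^\top)\big)f=Sf .$$

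The operator $\mathcal C$ annihilates $(I-ES)\bar f$. So (A.8) and Lemma A.2(a) give

$$\mathbb E\|\mathcal C\mathcal H_{E'}x\|^2\le C\delta^2N. \tag{A.12}$$

We next show that few singular values of $\mathcal C\mathcal H_{E'}$ are much smaller than $\sqrt\delta$. Put $\mathcal J=\Sigma^{1/2}(Z-O)$. Since $0\preceq O\preceq s^4\Sigma\simeq w\Sigma\preceq CI$, we have $\mathbb E\|\mathcal J\|_F^2\le CN$. Also $K\mathcal J=I-\mathcal H$. Hence $\mathcal T=I+\mathcal PK\mathcal J$ satisfies

$$\mathcal H_{E'}\mathcal T=I+\mathcal F\mathcal J+\mathcal D\mathcal T .$$

By Markov's inequality, with probability at least $1-\beta$, the five squared norms in (A.9), (A.11), (A.12) and the bound on $\mathcal J$ are at most $5/\beta$ times their expectations. We work on this event, and let $C'$ denote constants that may also depend on $\beta$ and $\eta$.

Impose two sets of linear conditions on a vector $z$:

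- $z$, $\mathcal Jz$, $\mathcal Jz$ and $\mathcal Tz$ are orthogonal to the top $\lfloor\eta N/5\rfloor$ right singular vectors of $\mathcal J$, $\mathcal PK$, $\mathcal F$ and $\mathcal D$ respectively;
- $\mathcal H_{E'}\mathcal Tz$ has zero class averages.

For large $N$ these define a subspace of codimension at most $\lfloor\eta N\rfloor$. Since $\sigma_{t+1}(A)^2\le\|A\|_F^2/(t+1)$, on this subspace we have

$$\|\mathcal Tz\|\le C'\delta^{-1/2}\|z\|,\qquad \|\mathcal C\mathcal H_{E'}\mathcal Tz\|\ge(1-C'\delta-o(1))\|z\| .$$

For small $\delta$, the map $\mathcal T$ is thus injective there. By the min–max principle, at most $\lfloor\eta N\rfloor$ singular values of $\mathcal C\mathcal H_{E'}$ are below $\sqrt\delta/C'$. Then (A.12) yields

$$\|(I-P_{E'})x\|^2\le C'\delta N .$$

Choose $\delta$ so that the right side is at most $\eta^2N/4$. Let $x'$ be $x$ clipped coordinatewise at $\pm\sqrt m$. Then $x'\simeq x$, and $x'x'^\top$ is feasible with probability at least $1-\beta-o(1)$. Moreover, (A.10) holds with $x'$ in place of $x$.

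*Step 6: conclusion.* Work on the event (A.3), and let $A=A(\Gamma)$ with $\Gamma$ feasible. By (A.1) and (A.4), replacing $H^5$ and $H^{5*}$ by $\varepsilon W$ in the expansion of $J(A)$ costs $O(m^2N/\sqrt n)$. The same estimates give $\sum_{ij}B^5_{ij}A_{ij}^2/n_j=O(N)$. As $R^5$ is supported on fold 5, (A.7) and Cauchy–Schwarz give $\langle R^5,A\rangle=o(N)$. Therefore, uniformly in $\Gamma$,

$$J(A)=\varepsilon\big(\mathcal L(A)-\mathcal L(0)\big)-2\langle Z^5,A\rangle+o(N).$$

By Lemma B.3, with probability at least $1-\beta-o(1)$,

$$\mathcal L(\widehat A)\le\mathcal L(A(x'x'^\top))+C\omega N+o(N).$$

We always have $\mathcal L(\widehat A)\le CN$.

Finally, clipping does not increase $\mathcal R$, and

$$\mathbb E[\ell_{ij}(M_{ij}+u)-\ell_{ij}(M_{ij})]\le\tfrac12h_{ij}u^2+C\min(u^2,|u|^3).$$

Since $\|\Delta-\Theta\|_F=o(N)$ and $\sum_{ij}|\widehat A_{ij}-\Theta_{ij}|^3=O(m^3N^2)$, we get $\mathcal R(\widehat M)\le\frac12\mathcal L(\widehat A)+o(N)$. With (A.10), this proves (A.2). ∎

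### A.2 Proof of Theorem 2

The upper bounds follow from Theorem 1, applied to the whole collection or to each source.

For the lower bound, choose sets $J_v$ of size $r_v$ whose union is $\{1,\dots,r\}$. Assign to each vertex a standard basis vector $\phi_i$ of $\mathbb R^r$. Use all $r$ vectors as evenly as possible on the rows, and those indexed by $J_v$ as evenly as possible on source $v$.

Let $\theta_i\in[-\alpha,\alpha]^r$, with support in $J_v$ for the columns of source $v$. There are $q=rd+\sum_vr_vd_v$ free coordinates. With $\nu=n^{1/4}$, put

$$M_{ij}(\theta)=\nu n_j^{-1/2}\langle\phi_i+\theta_i/\nu,\ \phi_j+\theta_j/\nu\rangle .$$

For fixed $\alpha$, these entries tend to zero uniformly. The projectors in Assumption 2 have diagonal entries at most $(1+o(1))\kappa r/N$. So $M(\theta)\in\mathcal M$ for large $N$.

Define

$$(T\theta)_{ij}=\langle\theta_i,\phi_j\rangle+\langle\phi_i,\theta_j\rangle,\qquad \|A\|_0^2=\sum_{ij}\frac{\pi_{ij}(G^{v(j)})''(0)}{n_j}A_{ij}^2 ,$$

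and let $I_0$ be the matrix of the quadratic form $\|Tz\|_0^2$. The weights have order $1/N$. Differentiating $M(\theta)$ shows that the Fisher information is $I_0+o(1)$ in operator norm, uniformly in $\theta$.

On the subspace $\sum_{\text{rows}}\phi_iz_i^\top=0$, the two parts of $Tz$ are orthogonal in Frobenius norm, and so $\|Tz\|_0^2\ge c|z|^2$. Thus all but $r^2$ eigenvalues of $I_0$ are at least $c$.

Given an estimator, project each entry on the interval of possible values of $M_{ij}(\theta)$. By convexity this does not increase the loss. Then $A_{ij}=\sqrt{n_j}(\widehat M_{ij}-M_{ij}(0))$ is bounded, and

$$\mathcal R(\widehat M)=\tfrac12\|A-T\theta\|_0^2+o(N)\ge\tfrac12\|T(\widehat\theta-\theta)\|_0^2+o(N),$$

where $T\widehat\theta$ is the projection of $A$ on the range of $T$ for $\|\cdot\|_0$.

Give the free coordinates independent priors with density $\alpha^{-1}\cos^2(\pi t/(2\alpha))$. Its Fisher information is at most $10/\alpha^2$. The van Trees inequality (see Gill and Levit, 1995) states that $\mathbb E(\widehat\theta-\theta)(\widehat\theta-\theta)^\top$ dominates the inverse of the sum of the prior information and the mean Fisher information. So the Bayes risk is at least

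$$\tfrac12\operatorname{tr}\big[I_0(I_0+11\alpha^{-2}I)^{-1}\big]-o(N)\ge\tfrac12(1-C\alpha^{-2})q-o(N).$$

Let $\alpha\to\infty$.

For separate estimators, use the same prior. Source $v$ depends on only $r_v(d+d_v)$ coordinates. Apply the argument to these coordinates, and add the Bayes risks over $v$. ∎

## Appendix B. Technical Lemmas

**Lemma B.1.** *We have $\operatorname{rank}\widetilde M^v\le4\mu$, and hence $\operatorname{rank}\Delta\le k$. For a sufficiently large constant $\lambda$, there is an event $\Omega_0$, determined by folds 1 and 2, of probability $1-O(N^{-3})$, on which $\|M-\widetilde M\|_\infty\le C$. Moreover, $\max_i\mathbb E[\rho_i^q\mathbf 1_{\Omega_0}]\le C_q$ for all $q$, and $\mathbb P(\|\Delta\|_F>C_1N)\to0$ for a constant $C_1$.*

*Proof.* Consider one source, and drop its index. The definition of $P_2$ gives $P_2\preceq2\Pi$ and $I-P_2\preceq2(I-\Pi)$, and likewise for $P_1$. Both projectors therefore have entries at most $2\mu/N$ in absolute value and rank at most $2\mu$. This proves the rank bound.

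Incoherence gives $\|M\|_{\max}\le\mu\|M\|/N\le\mu\gamma$. With probability $1-O(N^{-3})$, both $B^1\circ\xi$ and $B^1-\varepsilon\pi$ have norm at most $C\sqrt{Np}$, and each row and column has at most $2\varepsilon N$ entries in fold 1. Condition on such a realization of fold 1.

Let $A=M_0-M$ and $\lambda'=\lambda\sqrt{Np}\ge2\|B^1\circ\xi\|$. Write $A=A'+A''$, where $A''$ is the part orthogonal to both singular spaces of $M$. Then $\operatorname{rank}A'\le2\mu$, and optimality of $M_0$ gives

$$\frac1{2\kappa}\sum B^1_{ij}A_{ij}^2\le\frac{3\lambda'}2\|A'\|_*-\frac{\lambda'}2\|A''\|_* .$$

Hence $\|A\|_*\le C\|A\|_F$. By (A.1),

$$\varepsilon p\|A\|_F^2\le\sum B^1_{ij}A_{ij}^2+C\sqrt{Np}\,\|A\circ A\|_*\le C\sqrt{Np}\,\|A\|_F .$$

So $\|A\|_F^2\le CN/p$. The true projectors are feasible choices of $\Pi$. It follows that $M(I-P_2)$ and $(I-P_1)M$ have squared Frobenius norm at most $CN/p$. By incoherence, the rows of the first and the columns of the second have norm at most $C/\sqrt p$. By the bounds on $P_1$ and $P_2$, so do all rows and columns of $(I-P_1)M(I-P_2)$.

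The entries outside fold 1 belong to fold 2 independently, with probabilities between $\varepsilon p$ and $Cp$. Since $4\varepsilon\mu\le1/2$, the matrix $P_2\operatorname{diag}(B^2_{i\cdot})P_2$ has mean at least $\varepsilon pP_2/2$. By Bernstein's inequality in a basis of the range of $P_2$, it is at least $\varepsilon pP_2/4$ except with probability $Ce^{-cNp}$. Strong convexity then gives

$$\sqrt p\,|(M_r-MP_2)_{i\cdot}|\le Cz_i,\qquad z_i=p^{-1/2}\Big|\sum_jB^2_{ij}\,\ell'_{ij}\big((MP_2)_{ij}\big)\,(P_2)_{\cdot j}\Big| .$$

The sum has mean of norm at most $Cp\,|(M-MP_2)_{i\cdot}|\le C\sqrt p$. Since $\|MP_2\|_\infty\le C$, it satisfies Bernstein's moment condition with variance $Cp$ and scale $CN^{-1/2}$. Therefore

$$\mathbb P(z_i>C+u)\le C\exp\big(-c\min(u^2,u\sqrt{Np})\big).$$

The $z_i$ are independent across rows. Define $z_j$ for columns in the same way, and let $z_*$ be the root mean square over all vertices. It has bounded moments, and $z_*\le C$ with probability $1-o(1)$.

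Now write

$$M-\widetilde M=(MP_2-M_r)+(P_1M-M_c)(I-P_2)+(I-P_1)M(I-P_2).$$

For any matrix $A$, the columns of $AP_2$ and the rows of $P_1A$ have norm at most $\sqrt{2\mu/N}\|A\|_F$. So the row or column of $\sqrt p(M-\widetilde M)$ at vertex $i$ has norm at most $C(1+z_i+z_*)$.

With probability $1-O(N^{-3})$ we also have $\max_iz_i\le\sqrt{Np}$, and then all three terms have bounded entries. Let $\Omega_0$ be the intersection, over the sources, of the above events of probability $1-O(N^{-3})$. ∎

The next two lemmas use the conditioning and notation of Section A.1.

**Lemma B.2.** *Let $b'$ be deterministic and moderate, and let $t$ be fixed.*

(a) *The arrays $y^t$ and $Zy^t$ are moderate. For deterministic moderate $z$, the array $\sum_j(Z_{ij}^2-\mathbb EZ_{ij}^2)z_j$ is negligible.*

(b) $EZy^t\simeq y^{t+1}+EOy^{t-1}$.

(c) *For $t\ne t'$, $\mathbb Ey^t_i(y^{t'}_i)^\top=0$. Up to a negligible array, $\mathbb Ey^t(y^t)^\top\preceq\Psi^t(b'b'^\top)$.*

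(d) *Let each of $U_i$ and $U'_i$ be a deterministic moderate weight times a product of at most two coordinates of $(\mathcal Pb')_i$. Then $\sum_i\sum_j|\operatorname{Cov}(U_i,U'_j)|=O(N)$.*

*Proof.* The edge variables $Z_{ij}$ are independent and centred, with $\mathbb E|Z_{ij}|^q\le C_qa_{ij}n^{1-q/2}$ for $q\ge2$.

We first record a counting bound. For a fixed connected rooted graph and a deterministic moderate array $z\ge1$, consider

$$i\longmapsto\sum_{\varphi:\ \mathrm{root}\mapsto i}\ \prod_{\text{edges }uv}a_{\varphi(u)\varphi(v)}\prod_{\text{vertices }u}z_{\varphi(u)}. \tag{B.1}$$

For a tree this array is moderate, as one sees by summing out the leaves one at a time. In a general graph, each edge outside a spanning tree contributes a factor at most $1/n$.

(a) Expand an even moment. A term vanishes unless every edge occurs at least twice, and the union of its walks is connected. The moment is thus bounded by finitely many arrays (B.1). For the last assertion, the variance carries an extra factor $1/n$.

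(d) A covariance term vanishes unless every edge occurs at least twice and the walks from $i$ share an edge with those from $j$. The union is then connected. Apply (B.1) and sum over the root.

(c) Distinct paths from $i$ have distinct edge sets, so their monomials are orthogonal. The second moment is therefore a sum of positive semidefinite terms. Add the terms for walks that are not self-avoiding, and use $\mathbb EZ_{ij}^2\le s^4_{ij}$. This gives the stated bound with $s^4$ in place of $w$. The difference is negligible, since $\|s^4-w\|=o(1)$.

(b) The case $t=0$ is an identity. For $t\ge1$, expand $E_i\sum_jZ_{ij}y^t_j$. The paths from $j$ that avoid $i$ give $y_i^{t+1}$.

The paths that reach $i$ after two or more steps give multilinear monomials whose graphs contain a cycle. Each edge set occurs boundedly often, so by (B.1) the averaged second moment of their sum is $O(1/n)$.

The remaining paths give $E_i\sum_jZ_{ij}^2E_jy^{t-1}_{i\setminus j}$, where $y^{t-1}_{i\setminus j}$ uses only paths that avoid $j$. Replace $Z_{ij}^2$ by its mean. The error is a sum of products of centred functions of distinct edges, and again each edge set occurs boundedly often. Its averaged second moment is $O(1/n)$, because $\operatorname{Var}(Z_{ij}^2)\le Ca_{ij}/n$.

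Finally, replace $y^{t-1}_{i\setminus j}$ by $y^{t-1}_i$. In the error, each path has the extra coefficient $\sum_{j\in\text{path}}(\mathbb EZ_{ij}^2)E_j$, and $\mathbb EZ_{ij}^2\le C/n$. Its averaged second moment also tends to zero. The total error is moderate by (a), and hence negligible. ∎

**Lemma B.3.** *With probability $1-o(1)$, every feasible $\Gamma$ satisfies $|\langle Z^5,A(\Gamma)\rangle|\le C\omega N$.*

*Proof.* Condition also on fold 4, which fixes the projectors $P_E$. For each of them consider the convex body

$$\mathcal K=\{z\in\mathbb R^{Nk}:\ \|z\|_\infty\le m,\ \|z\|^2\le\tau N,\ \|(I-P_E)z\|\le\eta\sqrt N\}.$$

It has a $3\eta\sqrt N$-net, contained in $\mathcal K$, with at most $(1+2\sqrt\tau/\eta)^{\eta N}$ points.

For fixed $z\in\mathcal K$, item 3 gives $\sum_{ij}s^5_{ij}|z_i|^2|z_j|^2\le CN$. So $\langle z,Z^5z\rangle$ satisfies Bernstein's condition with variance $CN$ and scale $Cm^2/\sqrt n$. Take a union bound over the at most $N$ nets, and use $\|Z^5\|\le C$. With probability $1-o(1)$ we obtain

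$$|\langle z,Z^5z\rangle|\le C\omega N\|z\|_{\mathcal K}^2$$

for all $z$ and all $E$, where $\|\cdot\|_{\mathcal K}$ is the norm with unit ball $\mathcal K$.

Let $\Gamma$ be feasible for $E$. Draw $\zeta\sim\mathcal N(0,\Gamma)$, and let $\zeta'$ be $\zeta$ clipped at $\pm m$. The coordinates of $\zeta$ have variance at most $m$, so $\mathbb E_\zeta\|\zeta-\zeta'\|^2=o(N)$. The trace constraints then give $\mathbb E_\zeta\|\zeta'\|_{\mathcal K}^2\le5$ for large $N$. Hence

$$2|\langle Z^5,A(\Gamma)\rangle|=|\mathbb E_\zeta\langle\zeta,Z^5\zeta\rangle|\le C\omega N+o(N).\qquad∎$$
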